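\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\def\tr{{\rm tr}}
\def\diag{{\rm diag}}
\def\E{{\rm E}}

\begin{document}

\begin{center}
{\Large \bf On the Convergence Rate of the Block Cholesky Estimator:\\[4pt] A Short Proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The block Cholesky decomposition (BCD) estimator of Kang, Lian and Deng fits a sparse inverse covariance matrix by alternating the Lasso and the Graphical lasso. We give a short proof of its convergence rate in the Frobenius norm. The iterates are compared with the Graphical lasso computed from the true regression errors, and the first-order conditions then give one scalar recursion that controls the whole path of the algorithm. The only result quoted is the standard bound on the singular values of a Gaussian matrix. The proof allows groups of any size and removes a logarithm from one term of the rate. The original statement leaves three conditions implicit. We state them, and show by examples that it is false if any one is dropped.
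\end{abstract}

\noindent{\bf Keywords:} Alternating minimization, Graphical lasso, modified Cholesky decomposition, sparsity, variable ordering.

\section{Introduction}

A sparse inverse covariance matrix describes the conditional independence structure of normal data, and the way to estimate it depends on what is known about the order of the variables. With a complete order, the modified Cholesky decomposition turns the problem into a sequence of regressions \citep{P99,H06}. With no order, the usual tool is the Graphical lasso, or Glasso \citep{YL07}. \citet{KLD}, hereafter KLD, treated the intermediate case, in which $p$ variables form $M$ ordered groups of sizes $p_1,\ldots,p_M$. Their main result, Theorem 2, states that the BCD estimate from $n$ observations has Frobenius error $O_p(R_n)$, where
\begin{align}\label{Rn}
R_n^2=\frac{s_T\log p+\sum_{j=1}^M(s_{D_j}+p_j)\log p_j}{n}
\end{align}
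and $s_T$, $s_{D_j}$ count nonzero entries of the Cholesky factors. All our references to KLD are to the arXiv version.

Earlier arguments for rates of this kind are of two types. The first shows that the objective function on a small sphere around the true parameter exceeds its value at the center. It was used for the Glasso by \citet{R08} and \citet{LF09}, and KLD apply it to each half of their iteration. The second follows an alternating algorithm by induction, as in \citet{Lin16} and \citet{CB17,CB18}. In both, the difficulty is that the weight matrix of each Lasso step was fitted to the same data, so it depends on the noise that it multiplies.

In this work, we handle that dependence with a single comparison. Let $\tilde\Theta$ be the Glasso estimate that one would compute if the regression errors of a group were observed. It is independent of the regressors, so it can be treated as a fixed weight. A Glasso step lands no farther from $\tilde\Theta$ than the current coefficient error $x_t$, and the next Lasso step multiplies that distance by a factor of order $\sqrt{p/n}$. Hence
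\begin{align*}
x_{t+1}\le(\mbox{Lasso error bound for a fixed weight})+x_t/2,
\end{align*}
and the rate follows for all iterations at once.

The rate \eqref{Rn} needs three conditions that do not appear in its original statement. The penalties must be bounded below, the Glasso penalty must not be too large for the small groups, and $R_n$ must be small. The proof in KLD relies on a version of each, and none can be deleted. Under these conditions we obtain \eqref{Rn} for the actual output of the algorithm, with $\sum_jp_j\log p_j$ improved to $p$.

Section \ref{sec:method} recalls the estimator and relates our argument to existing ones. Section \ref{sec:theory} states the results, and Section \ref{sec:cases} gives the examples that explain their conditions. Section \ref{sec:disc} is a brief discussion. The complete proof is in the Appendix and does not use Section \ref{sec:cases}.

\section{The BCD Method}\label{sec:method}

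We write $\|B\|$ and $\|B\|_F$ for the spectral and Frobenius norms, $\langle B,C\rangle=\tr(B'C)$, and $\varphi_{\min}$ for the smallest eigenvalue. Also $\|B\|_1=\sum_{i,k}|B_{ik}|$ and $\|B\|_1^-=\sum_{i\ne k}|B_{ik}|$. Absolute values, positive parts and subtraction of a scalar act on matrices entry by entry.

\subsection{Block Cholesky Decomposition}

Split $X\sim\mathcal N_p(0,\Sigma_0)$ into ordered groups $X^{(1)},\ldots,X^{(M)}$, and put $q_j=p_1+\cdots+p_j$. Let $Z^{(j)}$ collect the groups that precede $X^{(j)}$. The population regressions are
\begin{align*}
X^{(j)}=A_{j0}Z^{(j)}+\epsilon_j,\qquad \epsilon_j\sim\mathcal N_{p_j}(0,D_{j0}),
\end{align*}
with $\epsilon_j$ independent of $Z^{(j)}$. Let $T_0$ have $j$th block row $(-A_{j0},I,0)$, let $D_0=\diag(D_{10},\ldots,D_{M0})$, and write $\Theta_{j0}=D_{j0}^{-1}$ and $\Theta_0=D_0^{-1}$. Then
\begin{align*}
T_0\Sigma_0T_0'=D_0,\qquad \Omega_0=\Sigma_0^{-1}=T_0'\Theta_0T_0 .
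\end{align*}

\subsection{Parameter Estimation}

Let the rows of $\mathbb X$ be $n$ independent copies of $X$, and let $S=\mathbb X'\mathbb X/n$. Denote by $\mathbb X^{(j)}$ and $\mathbb Z^{(j)}$ the columns that belong to $X^{(j)}$ and $Z^{(j)}$. The objective function for group $j$ is
\begin{align*}
\ell_j(A,\Theta)=-\log\det\Theta+\tr[S_j(A)\Theta]+\lambda_{1j}\|A\|_1+\lambda_{2j}\|\Theta\|_1^-,
\end{align*}
where $S_j(A)=(\mathbb X^{(j)}-\mathbb Z^{(j)}A')'(\mathbb X^{(j)}-\mathbb Z^{(j)}A')/n$. The tuning parameters are nonrandom. KLD use common values $\lambda_{1j}=\lambda_1$ and $\lambda_{2j}=\lambda_2$, and we also allow them to vary with $j$.

\medskip
\noindent{\bf Algorithm 1} (KLD). For each $j$, start from $\hat\Theta_{j;0}=I$ and compute, for $t=1,2,\ldots$,
\begin{align*}
\hat A_{j;t}=\arg\min_A\ell_j(A,\hat\Theta_{j;t-1}),\qquad
\hat\Theta_{j;t}=\hat D_{j;t}^{-1}=\arg\min_{\Theta\succ0}\ell_j(\hat A_{j;t},\Theta).
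\end{align*}
Assemble the final iterates $(\hat A_j,\hat\Theta_j)$ into $\hat T$ and $\hat\Theta=\hat D^{-1}$, and return $\hat\Omega=\hat T'\hat\Theta\hat T$.
\medskip

For $j=1$ there are no regressors, and only the Glasso step is present. Each group may stop at any data-dependent time $t\ge1$, or return a limit point of its iterates. If $p\le n$, then almost surely $S\succ0$, and so $S_j(A)\succ0$ for every $A$. Both steps are then strictly convex problems with compact sublevel sets, and each has exactly one local minimizer.

\subsection{Comparison and Connection with Existing Proofs}

KLD bound the singular values of the Cholesky factors through three lemmas, whose final constants depend exponentially on $p$. They then split the increments of the objective into six terms on two families of spheres, and take the main inequalities for these terms from other works. The resulting $O_p$ statements are applied once per iteration. Our proof has no spheres and no expansion of the log-determinant. It works on one event, with constants that do not depend on $p$, $M$ or the number of iterations.

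For a single group, $\ell_j$ is the criterion of \citet{RLZ10}. The closest analysis we know is that of \citet{Lin16} for layered graphical models. They bound all iterates on one event by applying a Lasso theorem and a Glasso theorem in turn, for an algorithm that includes a screening step. We follow this inductive plan. \citet{CB17} proved a contraction for alternating estimation with fresh samples at each step, and \citet{CB18} removed the resampling by generic chaining. The comparison with $\tilde\Theta$ lets us do without screening, resampling, chaining and restricted eigenvalue conditions.

The individual tools are not new. Lemma \ref{lem:sub} is an $\ell_1$ version of the bound of an error by the distance from the noise to the subdifferential \citep{OH}. Lemma \ref{lem:tail} is the accompanying soft-thresholding calculation, which goes back to \citet{DJ94}. Error bounds from first-order conditions appear in \citet{LW15}. The identity behind Lemma \ref{lem:inv} is used for the Glasso by \citet{G12}, and Lipschitz dependence of the Glasso on its input is studied by \citet{CXZ24}.

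\section{Theoretical Properties}\label{sec:theory}

Let $s_{T_j}$ be the number of nonzero entries of $A_{j0}$, and $s_{D_j}$ the number of nonzero off-diagonal entries of $\Theta_{j0}$. Their sums over $j$ are $s_T$ and $s_D$. The model may change with $n$. As in KLD, we assume that for a constant $\theta\ge1$,
\begin{align}\label{A1}
1/\theta\le\varphi_{\min}(\Omega_0)\le\|\Omega_0\|\le\theta .
\end{align}
The tuning parameters are required to satisfy
\begin{align}\label{A2}
\lambda_{1j}\ge12\theta^2\sqrt{\log(q_j)/n},\qquad \lambda_{2j}\ge3\theta\sqrt{\log(p_j)/n}.
\end{align}
This holds in particular for the \emph{common tuning} $\lambda_i=K_i\sqrt{\log(p)/n}$, $i=1,2$, with constants $K_1\ge12\theta^2$ and $K_2\ge3\theta$. Define
\begin{align*}
a_j^2=s_{T_j}\lambda_{1j}^2+\frac1n,\qquad b_j^2=s_{D_j}\lambda_{2j}^2+\frac{p_j}n,\qquad r_n^2=\sum_{j=1}^M(a_j^2+b_j^2).
\end{align*}
Theorem \ref{thm1} concerns the Cholesky factors, and Theorem \ref{thm2} is the main result.

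\begin{theorem}\label{thm1}
Assume \eqref{A1}, \eqref{A2} and $r_n\to0$. Then for any group $j$, which may depend on $n$,

\noindent(a) $\sup_{t\ge1}\|\hat A_{j;t}-A_{j0}\|_F=O_p(a_j)$;

\noindent(b) $\sup_{t\ge1}\|\hat D_{j;t}-D_{j0}\|_F=O_p\big(b_j+a_j\sqrt{p/n}+a_j^2\big)$.
\end{theorem}

\begin{theorem}\label{thm2}
Assume \eqref{A1} and \eqref{A2}, and let $\hat\Omega$ be the output of Algorithm 1.

\noindent(a) If $r_n\to0$, then $\|\hat\Omega-\Omega_0\|_F=O_p(r_n)$.

\noindent(b) Suppose that $R_n\to0$ and that, for a constant $K$ and all $j$,
\begin{align}\label{A3}
p_j\ge2,\qquad \lambda_{1j}\le K\sqrt{\log(p)/n},\qquad \lambda_{2j}\le K\sqrt{\log(p_j)/n}.
\end{align}
Then $\hat\Omega$ is consistent in the Frobenius norm, with
\begin{align*}
\|\hat\Omega-\Omega_0\|_F=O_p\left(\sqrt{\frac{s_T\log p+\sum_{j=1}^M(s_{D_j}+p_j)\log p_j}{n}}\right).
\end{align*}
\end{theorem}

Three remarks relate these statements to those of KLD.

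First, Theorem \ref{thm2}(b) is their main theorem with its conditions written out.
\begin{itemize}
\item Their statement asks only for $\lambda_i=O(\sqrt{\log(p)/n})$. Their proof takes $\lambda_i=K_i\sqrt{\log(p)/n}$ with $K_1$ large and $K_2>0$. Section \ref{ex1} shows that $K_2$ cannot be arbitrary either.
\item They write $p_j=\gamma_jp^{C_j}$ with $\gamma_j\ge1$, and their proof replaces every $C_j$ by a lower bound $\tau_c>0$. In that case $\log p\le\tau_c^{-1}\log p_j$, so the common tuning satisfies \eqref{A3}. Section \ref{ex2} shows that the rate can fail when $C_j=0$.
\item They state $R_n\to0$ only for consistency, but their derivation of the rate also treats the estimation errors as small. Section \ref{ex3} shows that even $R_n=O(1)$ is not enough.
\end{itemize}

Second, Theorem \ref{thm2}(a) is stronger and puts no restriction on the groups. Under the common tuning it gives
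\begin{align*}
r_n^2=O\big(\{(s_T+s_D)\log p+p\}/n\big),
\end{align*}
so the rate $R_n$ remains valid with small groups whenever $s_D\log p+p=O(nR_n^2)$. With equality in \eqref{A2} it gives, for every partition,
\begin{align*}
r_n^2=O\Big(\Big\{s_T\log p+\sum_js_{D_j}\log p_j+p\Big\}\Big/n\Big).
\end{align*}

Third, Theorem \ref{thm1} replaces the intermediate Theorem 1 of KLD, whose norms we read as squared, as in their proof. When $\lambda_{1j}$ is of order $\sqrt{\log(q_j)/n}$ and $s_{T_j}\ge1$, part (a) is their rate. The case $s_{T_j}=0$ is noted after the proof. Under \eqref{A3}, part (b) is their rate plus two terms that account for the estimation of $A_{j0}$. Section \ref{ex4} shows that the term $a_j^2$ does occur. Both terms are $o(a_j)$, so they have no effect on Theorem \ref{thm2}.

\section{Case Studies}\label{sec:cases}

In all four cases below, $p\to\infty$, condition \eqref{A1} holds, and the tuning parameters are common to the groups and are $O(\sqrt{\log(p)/n})$. We use the first-order conditions \eqref{kktG} and \eqref{kktL} and the notation of the Appendix.

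\subsection{A Small Penalty}\label{ex1}

Let $M=1$, $\Omega_0=I$ and $0\le\lambda_2\le\sqrt{\log(p)/n}$. By \eqref{kktG}, each pair $i<k$ with $\sqrt n|S_{ik}|>1+\sqrt{\log p}$ has $|(\hat\Omega^{-1})_{ik}|\ge n^{-1/2}$. For fixed $p$ and $n\to\infty$, the variables $\sqrt nS_{ik}$ tend to independent standard normals. The number of such pairs therefore tends to a binomial variable with mean $p^{3/2-o(1)}$. If $n\ge p^2$ grows fast enough with $p$, it follows that $n\|\hat\Omega^{-1}-I\|_F^2\ge p^{5/4}$ with probability tending to one. Since $nR_n^2=p\log p$ and $R_n\to0$, this rules out $\|\hat\Omega-I\|_F=O_p(R_n)$.

\subsection{Small Groups}\label{ex2}

If all $p_j=1$ and $\Omega_0=I$, then $R_n=0$, whereas $\hat\Omega\ne I$ almost surely. For a less degenerate example, let all $p_j=2$, $T_0=I$ and $n=p^2$, and let each $\Theta_{j0}$ have diagonal entries $1$ and off-diagonal entries $1/2$. Use the common tuning. Here $R_n^2=2p\log(2)/n$.

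By \eqref{final}, with probability tending to one no $\hat\Theta_j$ is diagonal, and then \eqref{kktG} gives $\sum_j\|\hat D_j-S_j(\hat A_j)\|_F^2=p\lambda_2^2$. Since $s_T=0$, \eqref{moments} and \eqref{final} give $\|\hat T-I\|_F^2=O_p(p/n)$. Together with \eqref{pert} and $\E\|V-D_{j0}\|_F^2=O(1/n)$, this yields $\sum_j\|S_j(\hat A_j)-D_{j0}\|_F^2=O_p(p/n)$. Thus $\|\hat D-D_0\|_F$ is of order $\sqrt{p\log(p)/n}$, and so is $\|\hat\Theta-\Theta_0\|_F$. As $\|\hat\Omega-\hat\Theta\|_F=O_p(\sqrt{p/n})$, the error of $\hat\Omega$ exceeds $R_n$ by a factor of order $\sqrt{\log p}$.

\subsection{A Rate That Does Not Vanish}\label{ex3}

Let $M=1$ and $p=3^m$, and index the variables by $x,y\in\{0,1,2\}^m$. Put
\begin{align*}
H_{xy}=2\cos(2\pi x'y/3)\in\{2,-1\},\qquad \Omega_0=I+H/(4\sqrt p).
\end{align*}
The matrix $H/(2\sqrt p)$ is the real part of a unitary Fourier matrix, so the eigenvalues of $\Omega_0$ lie in $[1/2,3/2]$. In each row $x\ne0$, two thirds of the entries of $H$ equal $-1$. Take $\lambda_2=K_2\sqrt{\log(p)/n}$ with any $K_2>0$, and choose $n$ so that $p\lambda_2\to12$. Then $R_n\to12/K_2$.

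Let $N$ be the number of negative entries of $\hat\Omega$. Summing all entries in \eqref{kktG} gives
\begin{align*}
0<\mathbf 1'\hat\Omega^{-1}\mathbf 1\le\mathbf 1'S\mathbf 1+\lambda_2(p^2-2N).
\end{align*}
Since $\mathbf 1'S\mathbf 1\le(2+o_p(1))p$, we get $N\le(7/12+o_p(1))p^2$. Hence at least $(1/12-o_p(1))p^2$ entries equal $-1/(4\sqrt p)$ in $\Omega_0$ and are nonnegative in $\hat\Omega$. So $\|\hat\Omega-\Omega_0\|_F^2\ge(1/192-o_p(1))p$, although $R_n$ is bounded.

\subsection{The Effect of the Regression on the Diagonal Factor}\label{ex4}

Let $M=2$, $(n,p_1,p_2)=(m^8,m^6,m)$ and $D_0=I$. Let the first row of $A_{20}$ have all entries $p_1^{-1/2}$, and let the other rows vanish. Use the common tuning, so that all our conditions hold. Denote by $d$ and $w$ the first rows of $\hat A_{2;1}-A_{20}$ and $W$.

For each $k$, either the fitted coefficient is zero, so that $|d_k|=p_1^{-1/2}\ge\lambda_1/2$ for large $m$, or \eqref{kktL} gives $|(w-dU)_k|=\lambda_1/2$. Therefore $(1+\|U\|)\|d\|+\|w\|\ge\sqrt{p_1}\lambda_1/2$. Here $\|U-I\|=o_p(1)$ and $\|w\|=O_p(\sqrt{p_1/n})=o_p(\sqrt{p_1}\lambda_1)$. By \eqref{expand} and \eqref{kktG},
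\begin{align*}
(\hat D_{2;1})_{11}=V_{11}-2wd'+dUd'\ge1+(1/16-o_p(1))p_1\lambda_1^2 .
\end{align*}
The error is thus at least of order $a_2^2\asymp m^{-2}\log m$. This is larger than the rate $\sqrt{p_2\log(p_2)/n}=m^{-7/2}\sqrt{\log m}$ in Theorem 1(b) of KLD.

\section{Discussion}\label{sec:disc}

The convergence rate of the BCD estimator follows from the first-order conditions of its two steps, once the iterates are compared with the Glasso of the true errors. The bound holds from the first iteration onward, so it requires neither convergence of the algorithm nor a global minimum of the objective.

Two questions remain outside this argument. First, it uses $p=o(n)$, which is implied by $r_n\to0$. Section \ref{ex3} shows that the rate does not hold in general when it fails to vanish, but it may hold for $p>n$ under further sparsity assumptions. Second, as in the theory of KLD, the tuning parameters are nonrandom, and their selection by BIC is not covered.

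\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We begin with three elementary lemmas. For a matrix $\Lambda$ of nonnegative weights, let $\partial_\Lambda(B)$ be the subdifferential of $\sum_{i,k}\Lambda_{ik}|B_{ik}|$ at $B$. It consists of the matrices $\Gamma$ with $|\Gamma_{ik}|\le\Lambda_{ik}$ and $\Gamma_{ik}B_{ik}=\Lambda_{ik}|B_{ik}|$ for all $i,k$.

\begin{lemma}\label{lem:sub}
Let the weights $\Lambda_{ik}$ lie in $\{0,\lambda\}$, and let $B_0$ have at most $s$ nonzero entries of positive weight. For any $\Xi$ and any $\Gamma\in\partial_\Lambda(B)$,
\begin{align*}
\langle\Xi-\Gamma,B-B_0\rangle\le\big\{2\lambda\sqrt s+\|(|\Xi|-\Lambda)_+\|_F\big\}\|B-B_0\|_F .
\end{align*}
\end{lemma}

\begin{proof}
Where $B_0$ is zero, the summand is $(\Xi_{ik}-\Gamma_{ik})B_{ik}\le(|\Xi_{ik}|-\Lambda_{ik})_+|B_{ik}|$. Elsewhere, $|\Xi_{ik}-\Gamma_{ik}|\le(|\Xi_{ik}|-\Lambda_{ik})_++2\Lambda_{ik}$. Sum and apply the Cauchy--Schwarz inequality.
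\end{proof}

\begin{lemma}\label{lem:inv}
Let $P,Q\succ0$ and $c\ge0$ satisfy $\langle P^{-1}-Q^{-1},Q-P\rangle\le c\|Q-P\|_F$ and $2c\|P\|\le1$. Then $\|Q-P\|_F\le2c\|P\|^2$.
\end{lemma}

\begin{proof}
Put $\Delta=Q-P$. Since $P^{-1}-Q^{-1}=P^{-1}\Delta Q^{-1}$, the inner product equals $\|P^{-1/2}\Delta Q^{-1/2}\|_F^2\ge\|\Delta\|_F^2/(\|P\|\|Q\|)$. Hence
\begin{align*}
\|\Delta\|_F\le c\|P\|(\|P\|+\|\Delta\|_F)\le c\|P\|^2+\|\Delta\|_F/2 .\tag*{\qedhere}
\end{align*}
\end{proof}

\begin{lemma}\label{lem:tail}
Let $m\ge2$ and $\sigma>0$, and suppose that $\E e^{\pm u\xi}\le e^{2\sigma^2u^2/n}$ at $u=\sqrt{n\log m}/\sigma$. If $\lambda\ge\kappa\sigma\sqrt{\log(m)/n}$, then $\E(|\xi|-\lambda)_+^2\le3\sigma^2m^{2-\kappa}/n$.
\end{lemma}

\begin{proof}
As $y_+^2\le e^y$, the expectation is at most $u^{-2}e^{-u\lambda}\,\E e^{u|\xi|}\le2\sigma^2m^{2-\kappa}/(n\log m)$.
\end{proof}

We also use one standard fact \citep[Corollary 5.35]{V12}. For $p\le n$ and $v\ge0$, with probability at least $1-2e^{-v^2/2}$, all singular values of an $n\times p$ matrix of independent standard normals lie within $\sqrt p+v$ of $\sqrt n$. Since $r_n\to0$ implies $p=o(n)$, we may apply this to $\mathbb X\Sigma_0^{-1/2}$, and \eqref{A1} gives
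\begin{align}\label{delta}
\delta:=\|S-\Sigma_0\|=O_p(\sqrt{p/n})=o_p(1).
\end{align}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
Take $n$ so large that $p\le n/16$. The matrix $\Theta_{j0}$ is the last diagonal block of the inverse of the leading $q_j\times q_j$ block of $\Sigma_0$. Taking inverses and principal submatrices keeps eigenvalues in $[1/\theta,\theta]$, so those of $\Theta_{j0}$ and $D_{j0}$ lie in this interval. Then $T_0\Sigma_0T_0'=D_0$ gives $\|T_0\|\le\theta$.

Fix $j$, write $\mathbb Z=\mathbb Z^{(j)}$, and let $\mathcal E=\mathbb X^{(j)}-\mathbb ZA_{j0}'$ be the matrix of true errors. Put $U=\mathbb Z'\mathbb Z/n$, $V=\mathcal E'\mathcal E/n$ and $W=\mathcal E'\mathbb Z/n$, so that
\begin{align}\label{expand}
S_j(A_{j0}+\Delta)=V-W\Delta'-\Delta W'+\Delta U\Delta'.
\end{align}
Let $\Lambda$ have zero diagonal and off-diagonal entries $\lambda_{2j}$. The Glasso solution $\Theta$ for an input matrix $C\succ0$ satisfies the first-order condition
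\begin{align}\label{kktG}
\Theta^{-1}-C\in\partial_\Lambda(\Theta).
\end{align}
By \eqref{expand}, the Lasso solution $A_{j0}+\Delta$ for a weight matrix $\Theta$ satisfies
\begin{align}\label{kktL}
\Theta W-\Theta\Delta U\in\partial_{\lambda_{1j}/2}(A_{j0}+\Delta),
\end{align}
where the subscript means that all penalty weights equal $\lambda_{1j}/2$.

Let $\tilde\Theta$ be the Glasso solution for the input $V$, and let $\mathcal F_j$ be the event that $\|V\|\le2\theta$ and $\|\tilde\Theta\|\le2\theta$. Both depend on $\mathcal E$ alone, so they are independent of $\mathbb Z$. The quantities that Lemma \ref{lem:sub} will produce are
\begin{align*}
\alpha_j&=\lambda_{1j}\sqrt{s_{T_j}}+1_{\mathcal F_j}\max_{B\in\{I,\tilde\Theta\}}\|(|BW|-\lambda_{1j}/2)_+\|_F,\\
\beta_j&=2\lambda_{2j}\sqrt{s_{D_j}}+\|(|V-D_{j0}|-\Lambda)_+\|_F .
\end{align*}
For $j=1$ we have $\alpha_1=0$ and $\hat\Theta_{1;t}=\tilde\Theta$, and Step 3 below is not needed.

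\medskip
\noindent\emph{Step 1: the noise.} We show that
\begin{align}\label{moments}
\E\alpha_j^2\le7\theta^4a_j^2,\qquad \E\beta_j^2\le10\theta^2b_j^2 .
\end{align}
Given $\mathcal E$, the entry $(BW)_{ik}$ is centered normal with variance $(BVB)_{ii}(\Sigma_0)_{kk}/n$, which is at most $8\theta^4/n$ on $\mathcal F_j$. Lemma \ref{lem:tail} with $(m,\sigma,\kappa)=(q_j,3\theta^2/2,4)$ bounds its mean squared excess over $\lambda_{1j}/2$ by $7\theta^4/(nq_j^2)$. The two matrices $BW$ have $2p_jq_{j-1}\le q_j^2/2$ entries in all. With $(x+y)^2\le2x^2+2y^2$, this gives the first bound.

A diagonal entry of $V-D_{j0}$ has mean square at most $2\theta^2/n$. For an off-diagonal entry $\xi$, apply $4xy=(x+y)^2-(x-y)^2$ to the two standardized errors. It shows that $\xi$ is an average of $n$ independent copies of $c_1(g_1^2-1)-c_2(g_2^2-1)$, where $g_1,g_2$ are independent standard normals, $c_1,c_2\ge0$ and $c_1+c_2\le\theta$. For $|v|\le1/4$ we have $\E e^{v(g_1^2-1)}=e^{-v}(1-2v)^{-1/2}\le e^{2v^2}$. Thus $\E e^{u\xi}\le e^{2\theta^2u^2/n}$ for $|u|\le n/(4\theta)$. Lemma \ref{lem:tail} with $(m,\sigma,\kappa)=(p_j,\theta,3)$ gives $\E(|\xi|-\lambda_{2j})_+^2\le3\theta^2/(np_j)$. The sum over all entries is at most $5\theta^2p_j/n$, which gives the second bound.

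Put $\rho^2=\sum_j(\alpha_j^2+\beta_j^2)$ and $\eta=1/(144\theta^5)$. By \eqref{moments}, $\rho=O_p(r_n)$. With \eqref{delta}, the event
\begin{align*}
\mathcal G=\{\delta\le\eta,\ \rho\le\eta\}
\end{align*}
has probability tending to one. The rest of the argument is deterministic and takes place on $\mathcal G$.

\medskip
\noindent\emph{Step 2: the comparison point.} The matrices $U$, $W$ and $V-D_{j0}$ are blocks of $S$, $T_0(S-\Sigma_0)$ and $T_0(S-\Sigma_0)T_0'$, respectively. Hence
\begin{align*}
\varphi_{\min}(U)\ge1/(2\theta),\qquad \|U\|\le2\theta,\qquad \|W\|\le\theta\delta,\qquad \|V\|\le2\theta .
\end{align*}
By \eqref{kktG} and Lemma \ref{lem:sub} with $\Xi=D_{j0}-V$,
\begin{align*}
\langle\Theta_{j0}^{-1}-\tilde\Theta^{-1},\tilde\Theta-\Theta_{j0}\rangle\le\beta_j\|\tilde\Theta-\Theta_{j0}\|_F .
\end{align*}
Lemma \ref{lem:inv} gives $\|\tilde\Theta-\Theta_{j0}\|_F\le2\theta^2\beta_j$. In particular $\|\tilde\Theta\|\le2\theta$, so $\mathcal F_j$ holds.

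\medskip
\noindent\emph{Step 3: the recursion.} Consider a Lasso step with weight $\Theta\succ0$ and error $\Delta$, and let $\Gamma$ be the subgradient in \eqref{kktL}. For either $B\in\{I,\tilde\Theta\}$, Lemma \ref{lem:sub} gives
\begin{align*}
\langle\Theta\Delta U,\Delta\rangle=\langle BW-\Gamma,\Delta\rangle+\langle(\Theta-B)W,\Delta\rangle\le(\alpha_j+\theta\delta\|\Theta-B\|_F)\|\Delta\|_F .
\end{align*}
The left side is at least $\varphi_{\min}(\Theta)\|\Delta\|_F^2/(2\theta)$, so
\begin{align}\label{lasso}
\|\Delta\|_F\le\frac{2\theta}{\varphi_{\min}(\Theta)}\,(\alpha_j+\theta\delta\|\Theta-B\|_F).
\end{align}

Let $x_t=\|\hat A_{j;t}-A_{j0}\|_F$. We prove by induction that for all $t\ge1$,
\begin{align}\label{final}
x_t\le8\theta^2\alpha_j,\qquad \|\hat\Theta_{j;t}-\Theta_{j0}\|_F\le8\theta^2\alpha_j+2\theta^2\beta_j\le\frac1{2\theta}.
\end{align}
Taking $\Theta=B=I$ in \eqref{lasso} gives $x_1\le2\theta\alpha_j$. Suppose that $x_t\le8\theta^2\alpha_j$. Then $\delta+x_t\le9\theta^2\eta=1/(16\theta^3)$, and \eqref{expand} gives
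\begin{align}\label{pert}
c:=\|S_j(\hat A_{j;t})-V\|_F\le2\theta(\delta+x_t)x_t\le\frac{x_t}{8\theta^2}\le\eta .
\end{align}
Subtract the conditions \eqref{kktG} for the inputs $V$ and $S_j(\hat A_{j;t})$. As the subdifferential is monotone,
\begin{align*}
\langle\tilde\Theta^{-1}-\hat\Theta_{j;t}^{-1},\hat\Theta_{j;t}-\tilde\Theta\rangle\le\langle V-S_j(\hat A_{j;t}),\hat\Theta_{j;t}-\tilde\Theta\rangle\le c\|\hat\Theta_{j;t}-\tilde\Theta\|_F .
\end{align*}
Lemma \ref{lem:inv} now yields
\begin{align}\label{glasso}
\|\hat\Theta_{j;t}-\tilde\Theta\|_F\le8\theta^2c\le x_t .
\end{align}
With Step 2, this proves the second part of \eqref{final}, and hence $\varphi_{\min}(\hat\Theta_{j;t})\ge1/(2\theta)$. Taking $\Theta=\hat\Theta_{j;t}$ and $B=\tilde\Theta$ in \eqref{lasso}, we obtain
\begin{align*}
x_{t+1}\le4\theta^2(\alpha_j+\theta\delta x_t)\le4\theta^2\alpha_j+x_t/2\le8\theta^2\alpha_j,
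\end{align*}
which completes the induction.

\medskip
Part (a) follows from \eqref{final} and \eqref{moments}. For part (b), write $\hat D_{j;t}-D_{j0}=\hat D_{j;t}(\Theta_{j0}-\hat\Theta_{j;t})D_{j0}$. By Step 2, \eqref{pert} and \eqref{glasso},
\begin{align*}
\|\hat D_{j;t}-D_{j0}\|_F\le2\theta^2\big\{2\theta^2\beta_j+16\theta^3(\delta+x_t)x_t\big\},
\end{align*}
and it remains to apply \eqref{delta}, \eqref{moments} and part (a).
\end{proof}

If $s_{T_j}=0$, the normal tail bound for the entries of $BW$ in Step 1 gives $\Pr(\alpha_j\ne0)\le(q_j^2/2)\cdot2q_j^{-9/4}=q_j^{-1/4}$. So when $q_j\to\infty$, all the iterates $\hat A_{j;t}$ are exactly zero with probability tending to one.

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
On $\mathcal G$, the bounds \eqref{final} hold for all $j$ and $t$, and they pass to limit points. Summing their squares over $j$ gives
\begin{align*}
\|\hat T-T_0\|_F\le8\theta^2\rho,\qquad \|\hat\Theta-\Theta_0\|_F\le10\theta^2\rho .
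\end{align*}
In particular $\|\hat T\|\le2\theta$ and $\|\hat\Theta\|\le2\theta$. The identity
\begin{align*}
\hat\Omega-\Omega_0=(\hat T-T_0)'\hat\Theta\hat T+T_0'(\hat\Theta-\Theta_0)\hat T+T_0'\Theta_0(\hat T-T_0)
\end{align*}
then gives $\|\hat\Omega-\Omega_0\|_F\le(32+20+8)\theta^4\rho$. Since $\rho=O_p(r_n)$ and $\Pr(\mathcal G)\to1$, part (a) follows. Under \eqref{A3}, we have $M+p\le2p\le3\sum_jp_j\log p_j$, so $r_n^2\le(K^2+3)R_n^2$. Part (b) is therefore a special case of part (a).
\end{proof}

\end{document}
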